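\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{parskip}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eop}{\hfill $\square$}

\begin{document}

\centerline{\Large The compatibility constant without its square}

\vskip .1in
\centerline{Claude. Autonomous unpublished manuscript}

{\bf Abstract} The prediction error of the Lasso grows like $s/\phi^2$, where $s$ is the sparsity and $\phi^2$ the compatibility constant. We show that in two settings a polynomial-time estimator attains $s/\phi$ instead, uniformly over all $s$-sparse vectors. For fixed design a linear program does this, provided $\phi^2$ is a lower bound for the compatibility constants of the single active variables at stretching factor $4s$. The smallest eigenvalue of the Gram matrix is such a bound. For sub-Gaussian random design with known covariance matrix, variances at most one and smallest eigenvalue at least $\phi^2$, an iterative method has risk of order $s\log p/(n\phi)$ once $n$ is of order $s \log p/\phi$. Basis pursuit can need order $s/\phi^2$ observations there. Under a hardness hypothesis for sparse principal components with a negative spike, we prove that for $\phi=s^{-\gamma}$, $0<\gamma<1$, no polynomial-time estimator has a smaller power of $1/\phi$, in either setting.

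\section{Introduction}

Let $X\in\R^{n\times p}$ be a design matrix whose columns have length at most one. We observe
\begin{equation}\label{model.equation}
Y=X\beta^0+\epsilon,\qquad \epsilon\sim{\cal N}(0,\sigma^2I),
\end{equation}
where the active set $S_0:=\{j:\ \beta_j^0\neq0\}$ has at most $s$ elements. With this normalization one usually thinks of $\sigma^2=1/n$. Best subset selection has a prediction error $\|X(\hat\beta-\beta^0)\|_2^2$ of order at most $\sigma^2s\log p$ for every design. The bounds for the Lasso and the Dantzig selector contain in addition the following constant.

\begin{definition} (See \cite{vdG2017}.) For $S\subset\{1,\ldots,p\}$ and a stretching factor $L\ge1$, the compatibility constant is
$$\hat\phi^2(L,S):=\min\bigl\{|S|\,\|X\beta\|_2^2:\ \|\beta_S\|_1=1,\ \|\beta_{-S}\|_1\le L\bigr\}.$$
The effective sparsity is $\hat\Gamma^2(S):=|S|/\hat\phi^2(1,S)$.
\end{definition}

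If $\hat\phi^2(L,S_0)\ge\phi^2$ for a suitable fixed $L$, both estimators have prediction error of order at most $\sigma^2s\log p/\phi^2$ (compare \cite{BRT2009}). By solving the noiseless Lasso for a series of designs, \cite{vdG2017} showed that the factor $1/\phi^2$ really occurs. This was extended to general designs by \cite{vdG2018} and \cite{Bellec2018}.

The same factor has resisted other methods. It cannot be avoided by tuning or by another convex separable penalty (\cite{ZWJ2017}). Under complexity assumptions it is essentially unavoidable for polynomial-time estimators with at most $s$ non-zero coefficients (\cite{ZWJ2014}), and there is a similar barrier for sparse least squares (\cite{LMW2026}). For random design with covariance matrix $\Sigma$, the number of observations required by the known efficient methods is linear in the condition number of $\Sigma$, even when $\Sigma$ is given; see \cite{RWY2010} and the discussion in \cite{KKMR2023}. Better results are available under further structure, such as few outlying eigenvalues (\cite{KKMR2023}) or a random active set (\cite{CMS2025}).

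One may therefore ask whether $1/\phi^2$ is the price of polynomial time. We show that in two basic settings it is not. No assumption is made on the position, the signs or the sizes of the non-zero coefficients.

$\circ$ {\it Fixed design.} A linear program has prediction error of order at most
$$\sigma^2\log p\ \sum_{j\in S_0}{1\over\hat\phi(4s,\{j\})}$$
(Theorem \ref{fixed.theorem}). If the eigenvalues of $X^TX$ are at least $\phi^2$, this is at most $\sigma^2s\log p/\phi$. On such designs the Lasso can have error of order $\sigma^2s/\phi^2$ for all tuning parameters at once.

$\circ$ {\it Random design.} Let the rows be sub-Gaussian with known covariance matrix, with variances at most one and eigenvalues at least $\phi^2$. Then order $s\log p/\phi$ observations suffice (Theorem \ref{random.theorem}). So the condition number is replaced by its square root, in the sample size as well as in the risk.

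$\circ$ {\it Optimality.} Let $\phi=s^{-\gamma}$ with $0<\gamma<1$. Under Hypothesis \ref{spike.hypothesis} on sparse principal components, no polynomial-time estimator can replace $1/\phi$ by $1/\phi^a$ with $a<1$ in either result (Theorem \ref{lower.theorem}).

As far as we know, these are the first polynomial-time bounds for these classes that hold uniformly over all sparse vectors and are sublinear in the condition number.

The starting point is elementary. For an error vector $h$,
\begin{equation}\label{holder.equation}
\|Xh\|_2^2\le\|X^TXh\|_\infty\|h\|_1 .
\end{equation}
Let $\lambda\asymp\sigma\sqrt{\log p}$. Testing the residual against the columns of $X$ makes the first factor of order $\lambda$. Testing it against decorrelated columns makes the second factor of order $\lambda s/\phi$. The Lasso and the Dantzig selector use only the first family of tests. Their $\ell_1$-error has to be recovered from the prediction error, and this costs a second factor $1/\phi$. We use both families.

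The second family is well known. Decorrelated columns are the basis of the de-biased Lasso (\cite{ZZ2014}, \cite{vdGBRD2014}). Minimizing the $\ell_1$-norm under a designed set of tests is due to \cite{JN2011}, and our bound for the $\ell_1$-error in fixed design is of their type. Thresholding a decorrelated estimator is used for estimating $\beta^0$ by \cite{JM2018}, \cite{JZJ2022} and \cite{PM2024}. The last paper shows that the Lasso's estimation error depends suboptimally on the smallest eigenvalue. What we add is the consequence for prediction, an iteration that works at sample sizes where the compatibility constant of the data can be zero, and the matching lower bounds.

We do not obtain $1/\phi$ under the usual compatibility condition alone: we need a long stretch or knowledge of $\Sigma$. Something of this kind is to be expected. For Gaussian design with {\it unknown} covariance and $\phi^2\asymp1/s$, \cite{BDT2024} and \cite{KKMR2024} give evidence that efficient methods need about $s^2$ observations. With known covariance, Theorem \ref{random.theorem} needs order $s^{3/2}\log p$ for every such $\Sigma$.

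\subsection{Notation}

The columns of $X$ are $X_1,\ldots,X_p$, the matrix without column $j$ is $X_{-j}$, and $\hat\Sigma:=X^TX$. The restrictions of $\beta$ to $S$ and to its complement are $\beta_S$ and $\beta_{-S}$, and ${\bf 1}_S$ is the indicator vector of $S$. A vector is $s$-sparse if it has at most $s$ non-zero entries. Always $1\le s\le p$ and $p\ge2$. The smallest eigenvalue is written $\Lambda_{\min}$. As in \cite{vdG2017}, a design is {\it fair} if its columns have length one and no two of them are proportional. We use $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and put $1/0:=\infty$. Running times refer to real arithmetic with access to Gaussian random variables.

\subsection{Organization of the paper}

Section \ref{fixed.section} treats fixed design and Section \ref{random.section} random design. Section \ref{lasso.section} gives a design on which the Lasso and basis pursuit do pay the square. The lower bounds for polynomial-time estimators are in Section \ref{lower.section}. All proofs are collected in Section \ref{proofs.section}.

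\section{Upper bounds for fixed design}\label{fixed.section}

Fix $L\ge4$. For each $j$ let $R_j$ be the shortest vector in the convex set
$${\cal C}_j:=\{X_j-X_{-j}\gamma:\ \|\gamma\|_1\le L\}.$$
It solves a convex quadratic program, and $\|R_j\|_2=\hat\phi(L,\{j\})$. Put $Z_j:=R_j/\|R_j\|_2$, with $Z_j:=0$ if $R_j=0$, and $Z:=(Z_1,\ldots,Z_p)$. The estimator is any solution of the linear program
$$\hat\beta:=\arg\min\Bigl\{\|\beta\|_1:\ \|X^T(Y-X\beta)\|_\infty\le\lambda,\ \|Z^T(Y-X\beta)\|_\infty\le\lambda\Bigr\}.$$
The program is feasible, since a least squares solution satisfies both constraints. Without the second constraint it is the Dantzig selector of \cite{CT2007}. The role of the effective sparsity is taken over by
$$\hat\Psi(L,S):=\sum_{j\in S}{1\over\hat\phi(L,\{j\})}.$$

\begin{theorem}\label{fixed.theorem}
Consider model (\ref{model.equation}) with $\|X_j\|_2\le1$ for all $j$ and an arbitrary $\beta^0\in\R^p$. Let $0<\alpha<1$ and $\lambda\ge\sigma\sqrt{2\log(4p/\alpha)}$. With probability at least $1-\alpha$, for all $S$ with $|S|\le L/4$,
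\begin{align}
\|\hat\beta-\beta^0\|_1&\le8\lambda\hat\Psi(L,S)+4\|\beta^0_{-S}\|_1,\label{ell1.equation}\\
\|X(\hat\beta-\beta^0)\|_2^2&\le16\lambda^2\hat\Psi(L,S)+8\lambda\|\beta^0_{-S}\|_1 .\label{pred.equation}
\end{align}
On the same event, $\|X(\hat\beta-\beta^0)\|_2^2\le16\lambda^2\hat\Gamma^2(S_0)$.
\end{theorem}

The last statement says that the usual bound is kept. Note also that only the constants of the variables in $S$ enter.

If $\hat\Sigma$ is non-singular, dropping the constraint on $\gamma$ gives $\hat\phi^2(L,\{j\})\ge1/(\hat\Sigma^{-1})_{jj}$. Hence:

\begin{corollary}\label{eigen.corollary}
Let $\Lambda_{\min}(\hat\Sigma)\ge\phi^2>0$, let $\beta^0$ be $s$-sparse and take $L\ge4s$. With $\lambda$ as in Theorem \ref{fixed.theorem}, and with probability at least $1-\alpha$,
$$\|X(\hat\beta-\beta^0)\|_2^2\le16\lambda^2\sum_{j\in S_0}\sqrt{(\hat\Sigma^{-1})_{jj}}\le{16\lambda^2s\over\phi}.$$
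\end{corollary}

{\bf Asymptotics} With $\sigma^2=1/n$, $\alpha=1/p$ and the smallest permitted $\lambda$, the prediction error in Corollary \ref{eigen.corollary} is ${\cal O}(s\log p/(n\phi))$.

\begin{remark}
Let us revisit two designs of \cite{vdG2017}. In Section 7 of that paper the active variables form mutually orthogonal pairs with correlations $-(1-\hat\varphi_k^2)$. Then
$$\hat\Gamma^2(S_0)=2\sum_k1/\hat\varphi_k^2,\qquad\hat\Psi(L,S_0)\le2\sum_k1/\hat\varphi_k .$$
In its Corollary 11.1 there is one such pair, and $m_0$ inactive variables of the form $X_1+X_2+U_k$ with orthogonal terms $U_k$. Then
$$\hat\Gamma^2(S_0)={2\over\hat\varphi^2}+{4m_0\over1-2\hat\varphi^2},\qquad
\hat\Psi(L,S_0)\le2\Bigl({1\over\hat\varphi^2}+{m_0\over1-2\hat\varphi^2}\Bigr)^{1/2}.$$
\end{remark}

\begin{remark}
Theorem \ref{fixed.theorem} is not restricted to $p\le n$. Let $X$ have rows $x_i^T/\sqrt n$, with $x_i$ as in Condition \ref{design.condition} below. By Lemma \ref{half.lemma}, $\min_j\hat\phi(4s,\{j\})\ge\phi/2$ with probability at least $1-2/p$, as soon as $n$ exceeds a constant times $s^2\log(2p)/\phi^2$. The covariance matrix need not be known for this.
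\end{remark}

\section{Upper bounds for random design}\label{random.section}

When the covariance matrix is known, far fewer observations are needed. In this section we observe
$$y_i=x_i^T\beta^0+\epsilon_i,\qquad i=1,\ldots,2n .$$
The $\epsilon_i$ are i.i.d.\ ${\cal N}(0,\sigma_0^2)$ and independent of the $x_i$. The noiseless case $\sigma_0=0$ is allowed. We write $\|h\|_\Sigma^2:=h^T\Sigma h$ and $\ell:=\log(2p)$.

\begin{condition}\label{design.condition}
The $x_i\in\R^p$ are i.i.d.\ with $\EE x_ix_i^T=\Sigma$, where $\max_j\Sigma_{jj}\le1$ and $\Lambda_{\min}(\Sigma)\ge\phi^2>0$. For some $K\ge1$ and all $h$, $\|x_i^Th\|_{\psi_2}\le K\|h\|_\Sigma$.
\end{condition}

We suppose we are given a non-random symmetric matrix $\Theta$ with
\begin{equation}\label{theta.equation}
\|\Sigma^{1/2}\Theta\Sigma^{1/2}-I\|_{\rm op}\le\sqrt{s\ell/n}.
\end{equation}
The main case is $\Theta=\Sigma^{-1}$. The slack in (\ref{theta.equation}) allows $\Theta$ to be computed from a large independent sample without responses. We also need a number $r>0$ with $r\ge\|\beta^0\|_\Sigma$. A crude one will do, since its influence decays geometrically.

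Split the data into halves, with scores
$$g_1(\beta):={1\over n}\sum_{i\le n}x_i(y_i-x_i^T\beta),\qquad g_2(\beta):={1\over n}\sum_{i>n}x_i(y_i-x_i^T\beta).$$
For $b\in\R^p$ let $\Pi(b)$ be the Dantzig selector on the second half, centered at $b$:
$$\Pi(b):=\arg\min\{\|\beta-b\|_1:\ \|g_2(\beta)\|_\infty\le\lambda\}.$$
Ties are broken by a rule that uses only $b$ and the second half. Put
$$u_t:=\sigma_0+2^{-t}r,\qquad\Delta_t:={u_t\over\phi}\sqrt{\ell\over n}.$$
Start from $\hat\beta^{(0)}:=0$ and repeat for $t=0,\ldots,T-1$:
\begin{enumerate}
\item De-bias on the first half: $\theta^{(t)}:=\hat\beta^{(t)}+\Theta g_1(\hat\beta^{(t)})$.
\item Keep the $s$ entries of $\theta^{(t)}$ that are largest in absolute value, round them to the nearest multiple of $\Delta_t$, and set the others to zero. Call the result $b^{(t)}$.
\item Refit on the second half: $\hat\beta^{(t+1)}:=\Pi(b^{(t)})$.
\end{enumerate}
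Each round costs one linear program.

\begin{theorem}\label{random.theorem}
There are constants $C_1$ and $C$, depending only on $K$, with the following property. Assume Condition \ref{design.condition} and (\ref{theta.equation}), let $\beta^0$ be $s$-sparse with $\|\beta^0\|_\Sigma\le r$, and take $\lambda=C_1\sigma_0\sqrt{\ell/n}$. If
$$n\ge{Cs\log(2p)\over\phi},$$
then for every $T\ge1$, with probability at least $1-2/p-T(2p)^{-2s}$,
$$\|\hat\beta^{(T)}-\beta^0\|_\Sigma^2\le{Cs\log(2p)\over n\phi}\bigl(\sigma_0^2+4^{-T}r^2\bigr).$$
\end{theorem}

The two halves have different tasks. Steps 1 and 2 turn a prediction error $u$ into an $\ell_1$-error of order $us\sqrt{\ell/n}/\phi$. Without noise, step 3 turns an $\ell_1$-error into a prediction error that is smaller by a factor of order $\sqrt{\ell/n}$. A full round thus multiplies $u$ by a factor of order $s\ell/(n\phi)$, in which $\phi$ appears only once.

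The rounding limits what the iterates can learn about the first half, so that the same data can serve in all rounds. Reusing a sample through short descriptions is a familiar device in adaptive data analysis (\cite{DFHPRR2015}).

{\bf Asymptotics} For $\sigma_0>0$, any $T\ge\log_2(r/\sigma_0)$ gives the bound ${\cal O}(\sigma_0^2s\log p/(n\phi))$. For $\sigma_0=0$ the error decreases geometrically in $T$, with one fixed sample of size $n\asymp s\log p/\phi$.

\section{A design where the Lasso pays the square}\label{lasso.section}

Our assumptions are stronger than the usual compatibility condition, so one should check that they do not help the Lasso as well. That they do not is known in substance (\cite{FS2011}, \cite{ZWJ2017}). The design of Sections 7 and 8 of \cite{vdG2017} gives a short verification.

Let $s$ be even and $0<\phi\le1/4$. The $s$ active columns have length one and form mutually orthogonal pairs, with inner product $-(1-\phi^2)$ within each pair. There are $m_0$ orthonormal inactive columns, orthogonal to the active ones. Call the Gram matrix $\Sigma_\phi$. It has unit diagonal and $\Lambda_{\min}(\Sigma_\phi)=\phi^2$.

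\begin{lemma}\label{lasso.lemma}
Consider model (\ref{model.equation}) with this design, $\sigma>0$, $m_0\ge s/\phi^2$ and $\beta^0=(\sigma/\phi^2){\bf 1}_{S_0}$. Let $\hat\beta(\lambda)$ minimize $\|Y-X\beta\|_2^2+2\lambda\|\beta\|_1$. With probability at least $1-2e^{-s/50}$,
$$\inf_{\lambda\ge0}\|X(\hat\beta(\lambda)-\beta^0)\|_2^2\ge{\sigma^2s\over50\phi^2}.$$
\end{lemma}

\begin{lemma}\label{bp.lemma}
Let $x_1,\ldots,x_n$ be i.i.d.\ ${\cal N}(0,\Sigma_\phi)$, with $m_0\ge4n$ and $n<s/(64\phi^2)$. Let $\beta^0={\bf 1}_{S_0}$. With probability at least $1-2e^{-n/8}$ there is a $\beta$ with $x_i^T\beta=x_i^T\beta^0$ for all $i$ and $\|\beta\|_1<\|\beta^0\|_1$.
\end{lemma}

On the event of Lemma \ref{bp.lemma} basis pursuit fails, and the observed design has $\hat\phi^2(1,S_0)=0$. For $s\log p/\phi\ll n\ll s/\phi^2$, Theorem \ref{random.theorem} applies nevertheless.

\section{Lower bounds for polynomial-time estimators}\label{lower.section}

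Best subset selection has no factor $1/\phi$ at all, so a lower bound has to be computational. We derive one from the following testing problem. One observes $W\in\R^{m\times d}$ with i.i.d.\ rows. Under the null hypothesis the rows are ${\cal N}(0,I)$. Under the alternative a uniformly random set $J\subset\{1,\ldots,d\}$ of size $k$ is drawn first, and the rows are centered Gaussian with covariance matrix
$$(I+k^2{\bf 1}_J{\bf 1}_J^T)^{-1}=I-\vartheta\,{\bf 1}_J{\bf 1}_J^T/k,\qquad\vartheta:=k^3/(1+k^3).$$

\begin{hypothesis}\label{spike.hypothesis}
For every $0<\delta<1$ there is an integer $A\ge2$ such that, with $m=\lfloor k^{2-\delta}\rfloor$ and $d=k^A$, no randomized polynomial-time test has error probabilities adding up to at most $1/2$ for all large $k$.
\end{hypothesis}

\begin{remark}
Sparse principal components with a negative spike were studied by \cite{BB2020}. Hypotheses of the above type are used for regression by \cite{BDT2024} and \cite{KKMR2024}. In our version the non-zero entries of the spike have a common sign and $\vartheta$ is very close to one. The proof uses both features, and we do not claim that our version follows from the published ones.

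It is supported by the same low-degree evidence. By the formula of \cite{BKW2020} for the spiked Wishart model, the projection of the likelihood ratio on polynomials of degree at most $D$ has squared norm
$$\sum_{0\le l\le D/2}c_l\,\vartheta^{2l}\,\EE\bigl(|J\cap J'|/k\bigr)^{2l}.$$
Here $J'$ is an independent copy of $J$, and $c_l\le m^l$ is the $l$-th Taylor coefficient of $(1-x)^{-m/2}$. For $d\ge k^2$ the moments of $|J\cap J'|$ are at most those of a Poisson variable with mean one, so $\EE|J\cap J'|^{2l}\le(2l)^{2l}$. The $l$-th term is therefore at most $(D^2k^{-\delta})^l$, and the sum tends to one when $D=o(k^{\delta/2})$.
\end{remark}

In the next theorem the estimators may be randomized, may use $s$ and the noise level, and may return dense vectors.

\begin{theorem}\label{lower.theorem}
Assume Hypothesis \ref{spike.hypothesis}. Fix $0<\gamma<1$, $0<a<1$ and $C>0$, and write $\phi:=s^{-\gamma}$. No polynomial-time estimator has either of the following two properties for all $s$ and $p$.

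(i) In model (\ref{model.equation}), for every fair design with $\Lambda_{\min}(\hat\Sigma)\ge\phi^2$ and every $s$-sparse $\beta^0$, with probability at least $0.9$,
$$\|X(\hat\beta-\beta^0)\|_2^2\le C\sigma^2s(\log p)^C/\phi^a .$$

(ii) For every $\Sigma$ with unit diagonal and $\Lambda_{\min}(\Sigma)\ge\phi^2$, and every $s$-sparse $\beta^0$ with $\|\beta^0\|_\Sigma\le2\sigma_0$, the following holds. Given $\Sigma$ and
$$n=\lceil Cs(\log p)^C/\phi^a\rceil$$
observations with $x_i\sim{\cal N}(0,\Sigma)$ and noise variance $\sigma_0^2$, one has $\|\hat\beta-\beta^0\|_\Sigma^2\le\sigma_0^2/100$ with probability at least $0.9$.
\end{theorem}

As in \cite{BDT2024} and \cite{KKMR2024}, the proof regresses one column of $W$ on the others. That design is singular, so we append an identity matrix to it. The new difficulty is that the responses in the appended rows depend on the unknown set $J$. We give the signal to all candidates, and hide the false ones among many additional columns.

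Theorem \ref{lower.theorem} leaves open what happens when $\phi$ is much smaller than $1/s$. For instance, it does not exclude a smaller power of $1/\phi$ at the cost of a higher power of $s$. The next lemma needs no hypothesis and shows what such a result would imply.

\begin{lemma}\label{slow.lemma}
Let $0<a\le1$. Suppose an estimator has prediction error at most $\sigma^2F(s,p)/\phi^a$ with probability at least $0.9$, for all $\phi>0$, all fair designs with $\Lambda_{\min}(\hat\Sigma)\ge\phi^2$ and all $s$-sparse $\beta^0$. Let $B\ge\sigma$ be given. Then one call to this estimator gives prediction error at most $6F(s,p)B^a\sigma^{2-a}$ with probability at least $0.8$, for every design with columns of length one and every $s$-sparse $\beta^0$ with $\|\beta^0\|_2\le B$.
\end{lemma}

With $\sigma^2=1/n$ this is the rate $n^{-1+a/2}$. So any $a<1$ would improve the exponent of the slow rate $n^{-1/2}$ for arbitrary designs and arbitrary bounded sparse vectors. We know of no polynomial-time method that does this; see \cite{ZWJ2017} for a discussion.

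\section{Proofs}\label{proofs.section}

\subsection{Proofs for Section \ref{fixed.section}}

\begin{lemma}\label{instrument.lemma}
For all $h\in\R^p$ and all $j$,
$$\hat\phi(L,\{j\})\bigl(|h_j|-\|h\|_1/L\bigr)\le|Z_j^TXh| .$$
\end{lemma}

{\bf Proof of Lemma \ref{instrument.lemma}.} We may assume that $R_j\neq0$ and $|h_j|>\|h\|_1/L$. As $R_j$ is the projection of the origin on ${\cal C}_j$, we have $Z_j^Tc\ge\|R_j\|_2$ for all $c\in{\cal C}_j$. Minimizing over $c$ gives
$$Z_j^TX_j-L\|X_{-j}^TZ_j\|_\infty\ge\hat\phi(L,\{j\}).$$
In particular $Z_j^TX_j\ge\hat\phi(L,\{j\})$ and $\|X_{-j}^TZ_j\|_\infty\le Z_j^TX_j/L$. Therefore
$$|Z_j^TXh|\ge Z_j^TX_j\bigl(|h_j|-\|h\|_1/L\bigr)\ge\hat\phi(L,\{j\})\bigl(|h_j|-\|h\|_1/L\bigr).$$
\eop

{\bf Proof of Theorem \ref{fixed.theorem}.} The $2p$ variables $X_j^T\epsilon$ and $Z_j^T\epsilon$ are centered Gaussian with variance at most $\sigma^2$. With probability at least $1-\alpha$ they are all bounded by $\lambda$ in absolute value. We work on this event, where $\beta^0$ is feasible. For $h:=\hat\beta-\beta^0$ we get
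$$\|X^TXh\|_\infty\le2\lambda,\qquad\|Z^TXh\|_\infty\le2\lambda .$$
Moreover $\|\hat\beta\|_1\le\|\beta^0\|_1$, which implies for every $S$ that
\begin{equation}\label{cone.equation}
\|h_{-S}\|_1\le\|h_S\|_1+2\|\beta^0_{-S}\|_1 .
\end{equation}
Let $|S|\le L/4$ and $\hat\Psi(L,S)<\infty$. By Lemma \ref{instrument.lemma}, $|h_j|\le2\lambda/\hat\phi(L,\{j\})+\|h\|_1/L$ for $j\in S$. Summing gives $\|h_S\|_1\le2\lambda\hat\Psi(L,S)+\|h\|_1/4$. With (\ref{cone.equation}),
$$\|h\|_1\le2\|h_S\|_1+2\|\beta^0_{-S}\|_1\le4\lambda\hat\Psi(L,S)+\|h\|_1/2+2\|\beta^0_{-S}\|_1 .$$
This is (\ref{ell1.equation}). By (\ref{holder.equation}), $\|Xh\|_2^2\le2\lambda\|h\|_1$, and (\ref{pred.equation}) follows.

Finally, let $\hat\Gamma^2(S_0)<\infty$. Then (\ref{cone.equation}) with $S=S_0$ gives $\|h\|_1\le2\|h_{S_0}\|_1\le2\hat\Gamma(S_0)\|Xh\|_2$. Hence $\|Xh\|_2\le4\lambda\hat\Gamma(S_0)$. \eop

\subsection{Proofs for Section \ref{random.section}}

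We use two standard inequalities, in which $c_0\ge1$ is an absolute constant.

The first is Bernstein's inequality for products (\cite{V2018}, Sections 2.7 and 2.8). If $(U_i,V_i)$, $i\le n$, are i.i.d.\ pairs of sub-Gaussian variables and $0<x\le n$, then with probability at least $1-2e^{-x}$
\begin{equation}\label{bernstein.equation}
\Bigl|{1\over n}\sum_{i\le n}U_iV_i-\EE U_1V_1\Bigr|\le c_0\|U_1\|_{\psi_2}\|V_1\|_{\psi_2}\sqrt{x/n}.
\end{equation}

The second is the deviation inequality of \cite{LMPV2017}. Let $G$ have $n$ i.i.d.\ isotropic rows with sub-Gaussian norm at most $K$, let ${\cal T}$ be a subset of the unit sphere, and let $g$ be a standard Gaussian vector. For $x>0$, with probability at least $1-2e^{-x}$
\begin{equation}\label{deviation.equation}
\sup_{z\in{\cal T}}\bigl|\|Gz\|_2-\sqrt n\bigr|\le c_0K^2\Bigl(\EE\sup_{z\in{\cal T}}|g^Tz|+\sqrt x\Bigr).
\end{equation}

Put $\hat\Sigma_2:=\sum_{i>n}x_ix_i^T/n$, $C_1:=3c_0K$ and $C_2:=6c_0K^2$.

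\begin{lemma}\label{half.lemma}
Assume Condition \ref{design.condition} and $n\ge C_2^2\ell$. With probability at least $1-2/p$ we have $\|g_2(\beta^0)\|_\infty\le C_1\sigma_0\sqrt{\ell/n}$ and, for all $h$,
$$\|h\|_\Sigma^2\le\max\Bigl\{4h^T\hat\Sigma_2h,\ C_2^2{\ell\over n}\|h\|_1^2\Bigr\}.$$
\end{lemma}

{\bf Proof of Lemma \ref{half.lemma}.} Apply (\ref{bernstein.equation}) with $x=2\ell$ to each coordinate of $g_2(\beta^0)$, using $\|\epsilon_i\|_{\psi_2}\le2\sigma_0$. This gives the first claim outside an event of probability $2pe^{-2\ell}\le1/p$.

For the second claim let $\rho:=\sqrt{n/\ell}/C_2$ and ${\cal T}:=\{\Sigma^{1/2}h:\ \|h\|_\Sigma=1,\ \|h\|_1\le\rho\}$. Since $\Sigma_{jj}\le1$, the expected supremum in (\ref{deviation.equation}) is at most $\rho\sqrt{2\ell}$. Take the rows of $G$ to be $\Sigma^{-1/2}x_i$, $i>n$, and $x=\ell$. The right-hand side of (\ref{deviation.equation}) is then at most $(\sqrt2+1)\sqrt n/6\le\sqrt n/2$. So with probability at least $1-1/p$, every $h$ with $\|h\|_1\le\rho\|h\|_\Sigma$ has $\|h\|_\Sigma^2\le4h^T\hat\Sigma_2h$. Every other $h$ has $\|h\|_\Sigma\le\|h\|_1/\rho$. \eop

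Let ${\cal V}$ be the set of $2s$-sparse vectors in $\{-1,0,1\}^p$. Then $|{\cal V}|\le(2p+1)^{2s}\le e^{4s\ell}$.

\begin{lemma}\label{threshold.lemma}
Let $\beta^0$ be $s$-sparse. Let $\tilde\theta$ keep $s$ entries of $\theta$ that are largest in absolute value and be zero elsewhere. Then
$\|\tilde\theta-\beta^0\|_1\le2\max_{v\in{\cal V}}v^T(\theta-\beta^0)$.
\end{lemma}

{\bf Proof of Lemma \ref{threshold.lemma}.} Let $\tilde S$ be the set of kept entries, let $S\supset S_0$ have size $s$, and put $e:=\theta-\beta^0$. The sets $S\setminus\tilde S$ and $\tilde S\setminus S$ have the same size, so $\|\theta_{S\setminus\tilde S}\|_1\le\|\theta_{\tilde S\setminus S}\|_1=\|e_{\tilde S\setminus S}\|_1$. Thus$$\|\tilde\theta-\beta^0\|_1=\|e_{\tilde S}\|_1+\|\beta^0_{S\setminus\tilde S}\|_1\le\|e_{\tilde S}\|_1+\|e_{S\setminus\tilde S}\|_1+\|e_{\tilde S\setminus S}\|_1\le2\|e_{S\cup\tilde S}\|_1 .$$
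\eop

{\bf Proof of Theorem \ref{random.theorem}.} Let $C_3:=\sqrt2+2\sqrt2c_0K(2+K)$. Choose $\nu\ge1$, depending only on $K$, so large that with $M:=2C_3\sqrt\nu+1/2$
\begin{equation}\label{nu.equation}
\nu\ge8+\log(e(2M+1)).
\end{equation}
Put $C_4:=16C_1M+4C_2^2M^2$, $C:=\max\{\nu,C_2^2,8C_4\}$ and $\eta:=s\ell/(n\phi)$. Since $\phi\le1$, the condition on $n$ gives $n\ge\nu s\ell$, $n\ge C_2^2\ell$ and $C_4\eta\le1/4$.

$\circ$ {\it The possible rounded vectors.} Define the non-random set
$${\cal G}_t:=\{b\in\Delta_t\mathbb{Z}^p:\ b\ \mbox{is $s$-sparse},\ \|b-\beta^0\|_1\le Ms\Delta_t\}.$$
Fix a set of $s$ coordinates that contains the support of $b$, and view $b/\Delta_t$ as a point of $\R^s$. The unit cubes centered at these points have disjoint interiors. They lie in an $\ell_1$-ball of radius $(M+1/2)s$, which has volume $((2M+1)s)^s/s!$. Hence
\begin{equation}\label{count.equation}
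|{\cal G}_t|\le p^s(e(2M+1))^s .
\end{equation}

$\circ$ {\it Refitting.} From now on we condition on the second half of the data and assume that the event of Lemma \ref{half.lemma} holds. Then $\Pi$ is a fixed map and $\beta^0$ is feasible in its definition. Let $b\in{\cal G}_t$ and $h:=\Pi(b)-\beta^0$. We have
$$\|h\|_1\le2\|b-\beta^0\|_1\le2Ms\Delta_t .$$
Also $\hat\Sigma_2h=g_2(\beta^0)-g_2(\Pi(b))$, so that $h^T\hat\Sigma_2h\le2\lambda\|h\|_1$. Since $s\Delta_t\sqrt{\ell/n}=\eta u_t$ and $\sigma_0\le u_t$, Lemma \ref{half.lemma} yields
\begin{equation}\label{refit.equation}
\|\Pi(b)-\beta^0\|_\Sigma^2\le16C_1M\eta\sigma_0u_t+4C_2^2M^2\eta^2u_t^2\le C_4\eta u_t^2 .
\end{equation}
This is at most $u_t^2/4\le u_{t+1}^2$. Put ${\cal H}_0:=\{0\}$ and ${\cal H}_{t+1}:=\Pi({\cal G}_t)$. These sets do not depend on the first half of the data, and
$$\|\beta-\beta^0\|_\Sigma\le u_t\quad\mbox{for all }\beta\in{\cal H}_t,\ t\ge0 .$$

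$\circ$ {\it De-biasing.} Fix $t$, $\beta\in{\cal H}_t$ and $v\in{\cal V}$. Write $h:=\beta-\beta^0$, $U_i:=v^T\Theta x_i$ and $V_i:=\epsilon_i-x_i^Th$. Then $\EE U_1V_1=-v^T\Theta\Sigma h$, and therefore
$$v^T\bigl(\beta+\Theta g_1(\beta)-\beta^0\bigr)=v^T(I-\Theta\Sigma)h+\Bigl({1\over n}\sum_{i\le n}U_iV_i-\EE U_1V_1\Bigr).$$
We have $\|\Sigma^{-1/2}v\|_2\le\sqrt{2s}/\phi$. By (\ref{theta.equation}), the first term on the right is at most
$${\sqrt{2s}\over\phi}\sqrt{s\ell\over n}\,u_t=\sqrt2\,s\Delta_t .$$
Again by (\ref{theta.equation}), $\|U_1\|_{\psi_2}\le K\|\Sigma^{1/2}\Theta v\|_2\le2K\sqrt{2s}/\phi$. Furthermore $\|V_1\|_{\psi_2}\le(2+K)u_t$. Now (\ref{bernstein.equation}) with $x=\nu s\ell$ shows that, with probability at least $1-2e^{-\nu s\ell}$,
\begin{equation}\label{debias.equation}
v^T\bigl(\beta+\Theta g_1(\beta)-\beta^0\bigr)\le C_3\sqrt\nu\,s\Delta_t .
\end{equation}
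By (\ref{count.equation}), (\ref{nu.equation}) and $\ell\ge1$, the probability that (\ref{debias.equation}) fails for some $t<T$, $\beta\in{\cal H}_t$ and $v\in{\cal V}$ is at most
$$2Te^{-\nu s\ell}e^{4s\ell}p^s(e(2M+1))^s\le Te^{-2s\ell}=T(2p)^{-2s}.$$

$\circ$ {\it Induction.} Suppose there is no such failure. We have $\hat\beta^{(0)}\in{\cal H}_0$. If $\hat\beta^{(t)}\in{\cal H}_t$, then (\ref{debias.equation}) and Lemma \ref{threshold.lemma} give
$$\|b^{(t)}-\beta^0\|_1\le2C_3\sqrt\nu\,s\Delta_t+s\Delta_t/2=Ms\Delta_t .$$
So $b^{(t)}\in{\cal G}_t$ and $\hat\beta^{(t+1)}\in{\cal H}_{t+1}$. In particular $b^{(T-1)}\in{\cal G}_{T-1}$, and by (\ref{refit.equation})
$$\|\hat\beta^{(T)}-\beta^0\|_\Sigma^2\le C_4\eta u_{T-1}^2\le8C_4\eta\bigl(\sigma_0^2+4^{-T}r^2\bigr).$$
\eop

\subsection{Proofs for Section \ref{lasso.section}}

{\bf Proof of Lemma \ref{lasso.lemma}.} By orthogonality the Lasso splits into an active and an inactive part, and so does its error.

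Let $\lambda\le\sigma$. An inactive coefficient is $X_j^T\epsilon$ soft-thresholded at $\lambda$. It is at least $\sigma$ in absolute value when $|X_j^T\epsilon|\ge2\sigma$, which has probability at least $0.045$. By Hoeffding's inequality this happens for at least $m_0/50$ indices, outside an event of probability $e^{-m_0/800}\le e^{-s/50}$. The error is then at least $\sigma^2m_0/50$.

Let $\lambda>\sigma$, and let $P$ be the projection on the span of the active columns. The residual of the active part is the projection of $PY$ on the set of $z$ in this span with $|X_j^Tz|\le\lambda$ for $j\in S_0$. This set contains $X\beta^0$, because $X_j^TX\beta^0=\sigma$. The active part of the fit therefore has length at most $\|P\epsilon\|_2$. Outside an event of probability $e^{-s/2}$ we have $\|P\epsilon\|_2\le2\sigma\sqrt s\le\sigma\sqrt s/(2\phi)$. Since $\|X\beta^0\|_2=\sigma\sqrt s/\phi$, the error is at least $\sigma^2s/(4\phi^2)$.

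Neither exceptional event depends on $\lambda$. \eop

{\bf Proof of Lemma \ref{bp.lemma}.} The vector $y:=(x_i^T\beta^0)_{i\le n}$ is ${\cal N}(0,s\phi^2I)$. So $\|y\|_2\le2\phi\sqrt{sn}$ with probability at least $1-e^{-n/2}$. Fix $4n$ inactive variables. Their observations form an $n\times4n$ standard Gaussian matrix, whose smallest singular value is at least $\sqrt n/2$ with probability at least $1-e^{-n/8}$. Then $y$ is interpolated by a vector $\beta$ supported on these variables with $\|\beta\|_2\le4\phi\sqrt s$. Hence $\|\beta\|_1\le8\phi\sqrt{ns}<s$. \eop

\subsection{Proofs for Section \ref{lower.section}}

We start with the usual second moment bound for a sparse mixture.

\begin{lemma}\label{hide.lemma}
Let $z_1,\ldots,z_Q$ be i.i.d.\ standard Gaussian vectors and let $\|\mu\|_2\le1$. Let ${\cal I}$ be an independent, uniformly random subset of $\{1,\ldots,Q\}$ of size $h\le\sqrt Q$. The total variation distance between the laws of $(z_j+\mu{\bf 1}\{j\in{\cal I}\})_{j\le Q}$ and $(z_j)_{j\le Q}$ is at most $2h/\sqrt Q$.
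\end{lemma}

{\bf Proof of Lemma \ref{hide.lemma}.} Let ${\cal I}'$ be an independent copy of ${\cal I}$. The $\chi^2$-divergence satisfies
$$1+\chi^2=\EE\exp\bigl[\|\mu\|_2^2|{\cal I}\cap{\cal I}'|\bigr]\le\bigl(1+(e-1)h/Q\bigr)^h\le1+5h^2/Q .$$
The first inequality compares sampling without and with replacement (\cite{H1963}, Theorem 4). The total variation distance is at most $\sqrt{\chi^2}/2$. \eop

{\bf Proof of Theorem \ref{lower.theorem}.} Suppose an estimator as in (i) or (ii) exists. We build a test that contradicts Hypothesis \ref{spike.hypothesis}. Choose $0<\delta<1$ so small that
$$(2-\delta)(1-a/2)>1\quad\mbox{and}\quad(2-\delta)/(2\gamma)>1+\delta .$$
Take $m$ and $d$ from the hypothesis and put
$$s:=\lceil(4m)^{1/(2\gamma)}\rceil,\qquad N:=\lfloor s/k\rfloor,\qquad q:=d^5,\qquad p:=Nq .$$
All these numbers are bounded by a polynomial in $k$. For large $k$ we have $4m\le\phi^{-2}\le5m$, and by the choice of $\delta$
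\begin{equation}\label{sizes.equation}
N\rightarrow\infty,\qquad k^2=o(Nm),\qquad Cs(\log p)^C/\phi^a=o(Nm).
\end{equation}
We carry out one trial for each $i\in\{1,\ldots,d\}$, and decide for the alternative if some trial succeeds.

$\circ$ {\it One block.} In trial $i$ put $w:=-W_i$. Take the other $d-1$ columns of $W$, add $q-d+1$ independent standard Gaussian columns, and permute all $q$ columns uniformly at random. Call the resulting $m\times q$ matrix $V$. Let $O$ be the set of positions of the columns that came from $W$. The test knows $O$, but does not pass it to the estimator.

Under the null hypothesis, $w$ is ${\cal N}(0,I)$, the set $O$ is uniform, and $w$, $V$ and $O$ are independent.

Under the alternative, condition on $J$ and let $i\in J$. Let $J_*\subset O$ be the positions of the columns in $J\setminus\{i\}$. From the inverse covariance matrix $I+k^2{\bf 1}_J{\bf 1}_J^T$ we read off that
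$$w=Vb+\xi,\qquad b:=c{\bf 1}_{J_*},\qquad c:=k^2/(1+k^2),$$
where $\xi\sim{\cal N}(0,I/(1+k^2))$ is independent of $(V,b,O)$. In particular $\EE\|\xi\|_2^2\rightarrow0$. The columns of $V$ outside $J_*$ are i.i.d.\ and independent of those in $J_*$, whether they came from $W$ or not. Therefore
\begin{equation}\label{uniform.equation}
\mbox{given $(V,b,\xi)$, the set $O\setminus J_*$ is a uniform $(d-k)$-subset of $J_*^c$.}
\end{equation}
The law of $(V,b)$ does not depend on $J$ or $i$. We call it the planted law. It can be sampled in polynomial time.

$\circ$ {\it The design.} Draw $l^*$ uniformly from $\{1,\ldots,N\}$ and put $V_{l^*}:=V$. For $l\neq l^*$ draw independent pairs $(V_l,b_l)$ from the planted law. Let $D$ be the block diagonal matrix with the $N$ blocks
$$\begin{pmatrix}V_l\\ I_q\end{pmatrix}.$$
Under the alternative put $b_{l^*}:=b$ and let $\beta^0$ be the concatenation of $b_1,\ldots,b_N$. This vector is $s$-sparse, and $l^*$ is independent of $(D,\beta^0)$.

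The entries of $V_l$ and of $V_lb_l$ have variance at most one, and $\|b_l\|_2^2\le k\le m$. By the tail bound for $\chi^2$-variables, with probability $1-o(1)$ all columns of $D$ have squared length at most $4m$, and $\|D\beta^0\|_2^2\le4Nm$. Since $\Lambda_{\min}(D^TD)\ge1$, normalizing the columns then gives a fair design whose Gram matrix has smallest eigenvalue at least $1/(4m)\ge\phi^2$. The normalization is undone by rescaling the coefficients, so we suppress it.

Below we construct data for the estimator. We run it for at most its time bound, and take $\hat\beta=0$ if it has not stopped. Let $\hat b_1,\ldots,\hat b_N$ be the blocks of $\hat\beta$. The trial succeeds if
$$\|V\hat b_{l^*}-w\|_2^2\le m/4 .$$

$\circ$ {\it What the data must satisfy.} By the {\it ideal model} we mean, in case (i), model (\ref{model.equation}) with design $D$ and $\sigma=1$. In case (ii) we mean Gaussian design with $\Sigma=D^TD$ and $\sigma_0^2=Nm$. We will check two properties.

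(A) Under the alternative with $i\in J$, the law of $(D,\beta^0,l^*,\xi,{\rm data})$ is within $o(1)$ in total variation of the law under which, given $(D,\beta^0,l^*,\xi)$, the data follow the ideal model with coefficients $\beta^0$.

(B) Under the null hypothesis, after changing the law by $o(1/d)$ in total variation, the following holds with probability $1-o(1/d)$. Given certain variables that determine $D$, $l^*$ and the data, $w$ is Gaussian with covariance matrix at least $I/2$.

These properties suffice. In the ideal model, the assumed guarantee and (\ref{sizes.equation}) give $\|D(\hat\beta-\beta^0)\|_2^2\le Nm/100$ with probability at least $0.9-o(1)$. Then at most $N/20$ blocks have $\|V_l(\hat b_l-b_l)\|_2^2>m/5$. The index $l^*$ is independent of $(D,\beta^0,\hat\beta)$, and $\|\xi\|_2\le1$ with probability $1-o(1)$. By (A), a given trial $i\in J$ thus succeeds with probability at least $0.85-o(1)$.

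Under the null hypothesis, (B) and Anderson's inequality bound the probability that a trial succeeds by
$$\PP(\chi^2_m\le m/2)+o(1/d)\le e^{-m/16}+o(1/d)=o(1/d).$$
So the error probabilities of the test add up to at most $0.15+o(1)$, which is the desired contradiction.

$\circ$ {\it The data in case (i).} For the blocks $l\neq l^*$ we know $b_l$ and generate the responses from the ideal model. For block $l^*$ we use
$$\begin{pmatrix}w+z\\ c{\bf 1}_O+z'\end{pmatrix}\quad\mbox{in place of}\quad\begin{pmatrix}Vb+z\\ b+z'\end{pmatrix},$$
with independent standard Gaussian vectors $z$ and $z'$.

Under the alternative the upper parts differ by the shift $\xi$, which costs at most $\EE\|\xi\|_2/2=o(1)$ in total variation. The lower parts differ by a shift $c\le1$ on $O\setminus J_*$. By (\ref{uniform.equation}) and Lemma \ref{hide.lemma}, this costs ${\cal O}(d^{-3/2})$. This proves (A).

Under the null hypothesis the data involve $w$ only through $w+z$. Given $D$, $l^*$ and the data, $w$ is thus Gaussian with covariance matrix $I/2$. This proves (B).

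$\circ$ {\it The data in case (ii).} Here $n=o(\sigma_0^2)$ by (\ref{sizes.equation}). In the ideal model, the $n\times q$ matrix of covariates of block $l^*$ can be written as $GV+G'$. The matrices $G\in\R^{n\times m}$ and $G'\in\R^{n\times q}$ are independent and standard Gaussian. The response vector is
$$y=y_{\rm other}+GVb+e,\qquad e:=G'b+\epsilon .$$
The term $y_{\rm other}$ comes from the other blocks, and we generate it exactly, together with their covariates. The vector $e$ is ${\cal N}(0,\tau^2I)$, where $\tau^2:=\sigma_0^2+c^2(k-1)$ is known. Given $e$, the rows of $G'$ are independent, and row $j$ has law
\begin{equation}\label{rows.equation}
{\cal N}\bigl(e_jb/\tau^2,\ I-bb^T/\tau^2\bigr).
\end{equation}
The test draws independently $G$, $e\sim{\cal N}(0,\tau^2I)$ and a standard Gaussian $n\times q$ matrix $G''$. It sets
$$G':=G''+\mu{\bf 1}_O^T,\qquad\mu:=ce/\tau^2,\qquad y:=y_{\rm other}+Gw+e,$$
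and uses $GV+G'$ as the covariates of block $l^*$. Note that
$$\PP(\|\mu\|_2>1)\le\PP(\chi_n^2>Nm)=o(1/d).$$

To prove (A) we make three changes.
\begin{enumerate}
\item Replace ${\bf 1}_O$ by ${\bf 1}_{J_*}$. By (\ref{uniform.equation}) and Lemma \ref{hide.lemma}, applied given $e$, this costs $o(1)$ in total variation. The rows of $G'$ now have the mean in (\ref{rows.equation}) and covariance matrix $I$.
\item Replace this covariance matrix by the one in (\ref{rows.equation}). With $x:=\|b\|_2^2/\tau^2\le1/2$, the Kullback--Leibler divergence is
$${n\over2}\bigl(-x-\log(1-x)\bigr)\le nx^2\le{nk^2\over(Nm)^2}=o(1).$$
Now $(G',e)$ has its ideal law, so that $y=y_{\rm other}+GVb+G'b+\epsilon+G\xi$.
\item Remove $G\xi$. Given everything except $\epsilon$, this is a shift of a Gaussian vector. The expected Kullback--Leibler divergence is $n\EE\|\xi\|_2^2/(2\sigma_0^2)=o(1)$.
\end{enumerate}
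We have arrived at the ideal model, and Pinsker's inequality gives (A).

Under the null hypothesis, $O$ is uniform and independent of $(w,V,G,G'',e)$. By Lemma \ref{hide.lemma} we may replace $G'$ by $G''$ at a cost $o(1/d)$. After this change, the data involve $w$ and $e$ only through $Gw+e$. Given $D$, $l^*$, $G$, $G''$, the variables of the other blocks and $Gw+e$, the vector $w$ is Gaussian with covariance matrix $(I+G^TG/\tau^2)^{-1}$. With probability at least $1-e^{-m/2}$ we have $\|G\|_{\rm op}\le\sqrt n+2\sqrt m$, and this is at most $\tau$ for large $k$. This proves (B). \eop

{\bf Proof of Lemma \ref{slow.lemma}.} Put $\kappa:=\sigma/(5B)\le1/5$. Append the rows $\kappa I_p$ to $X$, and append independent ${\cal N}(0,\sigma^2)$ responses to $Y$. The correct responses would have mean $\kappa\beta^0$. The data are therefore within $\kappa\|\beta^0\|_2/(2\sigma)\le0.1$ in total variation of model (\ref{model.equation}) for the enlarged design. Divided by $\sqrt{1+\kappa^2}$, this design is fair, and its Gram matrix has smallest eigenvalue at least $\phi^2:=\kappa^2/(1+\kappa^2)$. We have $1/\phi\le6B/\sigma$. Apply the estimator and rescale its output. The prediction error on the original rows is at most that on all rows, which gives the claim. \eop

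\end{document}
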